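# Asymptotic Normality in Nonlinear Mediation Analysis of Random Objects: Vanishing Pathways and Sharp Smoothness Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression gives closed-form estimators of natural direct and indirect effects when the exposure, mediator and outcome are random objects. The limit theory of Tan, Li and Xue (2026) for these estimators is first order, and it requires independent errors and strong smoothness. We improve it in two directions. First, under overlap and moment conditions, we prove that the indirect effect estimator is asymptotically normal uniformly over the strengths of both pathways, including the null at which both vanish. This holds exactly when the mediator's kernel covariance has infinite rank. A corrected covariance estimator then gives confidence balls and global tests of asymptotically exact level, without resampling or sample splitting. Second, we determine the smoothness needed for normality. With source exponent $\eta$ and eigenvalue decay $j^{-\alpha}$, the earlier conditions force $\eta>\frac12+\frac1{2\alpha}$. We show that $\eta>\frac1{2\alpha}$ suffices at almost every exposure, and that otherwise normality can fail for every tuning. For Euclidean responses the threshold is $\frac1{4\alpha-2}$.

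## 1. Introduction

Mediation analysis splits the effect of an exposure into a natural direct effect (NDE) and a natural indirect effect (NIE). Tan, Li and Xue (2026), henceforth TLX, estimate both for metric-space data by composing two ridge regressions in reproducing kernel Hilbert spaces (RKHSs). Their main results, Theorems 2 and 3, give Gaussian limits for the fitted mediator embedding and for the two effects.

These theorems have three limitations. Their tuning conditions require considerable smoothness, and those for the effects cannot be met simultaneously (Remark 2). Their independence assumption excludes all nontrivial mediator models for kernels such as the Gaussian (Remark 1). Finally, they give no nondegenerate approximation when both pathways vanish, although this point belongs to the null hypothesis of no mediation.

The closest work on a single regression is Sang and Li (2022), on which TLX build. Cardot, Mas and Sarda (2007) prove central limit theorems for functional linear predictors, and Tuo and Zou (2024) treat linear functionals in Sobolev spaces. Singh and Vijaykumar (2023) construct bootstrap confidence sets for general kernels, and Arya, Bhattacharjee and Sriperumbudur (2026) allow adaptive sampling. For two-stage kernel mediation with continuous exposures, Singh, Xu and Gretton (2021) obtain consistency rates.

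In fixed dimension, the test of Sobel (1982) is conservative when both pathways vanish. Miles and Chambaz (2021), He, Song and Xu (2023) and Bei and Navjeevan (2026) study this degeneracy. Lahiry, Mukherjee and Sur (2026) prove normality in Gaussian linear models of proportional dimension, using sample splitting. Their variance contains a term that does not involve the pathways, as ours does, but their assumptions keep both pathways away from zero. To our knowledge, no earlier result treats a two-stage kernel estimator uniformly near the null, or identifies the thresholds in Table 1.

**Table 1.** Comparison with TLX.

| | TLX | This paper |
|---|---|---|
| Errors | Independent of predictors | Conditionally centred |
| Smoothness | $\eta>\frac12+\frac1{2\alpha}$ at least | $\eta>\frac1{2\alpha}$ (almost every exposure), sharp |
| Euclidean responses | Same | Threshold $\frac1{4\alpha-2}$ |
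| Limit for the NIE | Two separate regimes | One approximation |
| Weak or absent pathways | Not covered | Uniformly exact inference |

Our contributions are as follows.

- **Normality without conditions on pathway strength.** Theorem 3 gives a uniform Gaussian approximation whose covariance includes a second-order term. It fails for mediator kernels of finite rank.
- **Exact inference.** The usual variance estimator counts that term twice. Theorem 4 corrects this. The idea of subtracting the duplicate is due to Goodman (1960). Related corrections for quadratic statistics appear in Cattaneo, Crump and Jansson (2014) and Kline, Saggio and Sølvsten (2020).
- **Sharp smoothness thresholds.** Theorem 1 gives joint normality of the effects above the thresholds. Theorem 2 shows that they cannot be lowered for the mediator embedding or the direct effect.

Section 2 gives the model and Section 3 the estimators. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material.

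## 2. Causal Framework

We observe independent copies $(X_i,M_i,V_i)$, $i\le n$, of $(X,M,V)$. The exposure $X$ and mediator $M$ lie in separable metric spaces, and $V$ is the isometric image of the outcome in a separable Hilbert space $\mathcal H$. Kernels $\kappa_X,\kappa_M$ generate separable RKHSs $\mathcal X,\mathcal M$, with measurable feature maps $\tau_X,\tau_M$ and centred versions $\phi_X,\phi_M$. The additive kernel on $Z=(X,M)$ has centred feature map $\phi_Z=(\phi_X,\phi_M)$ in $\mathcal Z=\mathcal X\oplus\mathcal M$. We regard $\mathcal X$ and $\mathcal M$ as subspaces of $\mathcal Z$. The three covariance operators are $\Sigma_X,\Sigma_M,\Sigma_Z$, and $u^{\otimes2}=u\otimes u$.

The model is
$$\tau_M(M)=\mu_M+R_X\phi_X(X)+U,\qquad V=\mu_V+R_Z\phi_Z(Z)+W .$$
Put $\Phi(x)=\mu_M+R_X\phi_X(x)$. For exposures $x,x^*$, let $g_X=\tau_X(x)-\tau_X(x^*)$ and $D=R_Xg_X$. Under the identification conditions of TLX (their Lemma 1),
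$$\mathrm{NDE}=R_Zg_X,\qquad \mathrm{NIE}=R_ZD .$$

Both equations have the form $Y=\mu+R\phi(T)+e$, with predictor $T$ and $\Sigma=\mathbb E\phi(T)^{\otimes2}$. Let $(\lambda_j,\varphi_j)$ be the eigenpairs of $\Sigma$. We impose two assumptions on such a regression.

**Assumption 1.** $\sup\|\phi\|\le\kappa$, $\mathbb E[e\mid T]=0$, and $\operatorname{ess\,sup}\mathbb E[\|e\|^2 1\{\|e\|>y\}\mid T]\to0$ as $y\to\infty$.

**Assumption 2.** $R=S\Sigma^\eta$ for a bounded operator $S$ and some $\eta\in(0,1]$.

Assumption 2 is the source condition of TLX. The error conditions in Assumption 1 are weaker than theirs.

**Remark 1.** Suppose the features $\tau_M(m)$ are linearly independent, as for a Gaussian kernel, and $U$ is independent of $X$. Take independent copies $X',U'$. The elements $\Phi(X)+U$, $\Phi(X')+U'$, $\Phi(X)+U'$ and $\Phi(X')+U$ are almost surely features, and the first two have the same sum as the last two. Hence almost surely $U=U'$ or $\Phi(X)=\Phi(X')$. These events are independent, so either $U=0$ or $\Phi(X)$ is constant.

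## 3. Estimation

### 3.1 Ridge Estimators

Let $\phi_i=\phi(T_i)$, with average $\bar\phi$ and centred sample covariance $\hat\Sigma$. For $\epsilon>0$, set
$$c=n\epsilon,\qquad A=(n\hat\Sigma+c)^{-1},\qquad \hat R=\Big\{\sum_iY_i\otimes(\phi_i-\bar\phi)\Big\}A .$$
This is the operator form of the estimator analysed by TLX. Consider a target $\theta=\iota\mu+Rg$, where $\iota=1$ for a conditional mean and $\iota=0$ for a contrast. Its estimator is
$$\hat\theta=\sum_i\hat w_iY_i,\qquad \hat w_i=\frac\iota n+\langle\phi_i-\bar\phi,\hat h\rangle,\qquad \hat h=A(g-\iota\bar\phi).$$
We use $(\epsilon,c)$ for the mediator regression and $(\tilde\epsilon,\tilde c)$ for the outcome regression. Then $\hat D=\hat R_Xg_X$, $\widehat{\mathrm{NDE}}=\hat R_Zg_X$ and $\widehat{\mathrm{NIE}}=\hat R_Z\hat D$.

### 3.2 A Corrected Covariance Estimator

Let $Q$ be the centring matrix and $K_X,K_M$ the Gram matrices. Put $G_X=QK_XQ$, $G_Z=Q(K_X+K_M)Q$ and $k_x=(\kappa_X(X_i,x))_i$. With $H=n^{-1}1_n1_n^\top+G_X(G_X+cI)^{-1}$, define
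$$\hat a=(G_X+cI)^{-1}Q(k_x-k_{x^*}),\quad b=(G_Z+\tilde cI)^{-1}QK_M\hat a,\quad L=(G_Z+\tilde cI)^{-1}QK_M(I-H).$$
Let $\hat U_i,\hat W_i$ be the residuals. Then $\hat D=\sum_i\hat a_i\tau_M(M_i)$, $\widehat{\mathrm{NIE}}=\sum_jb_jV_j$ and $\hat R_Z\hat U_i=\sum_jL_{ji}V_j$. The heteroscedastic version of the covariance estimator of TLX is
$$\hat\Gamma^{\rm plug}=\sum_i\hat a_i^2(\hat R_Z\hat U_i)^{\otimes2}+\sum_jb_j^2\hat W_j^{\otimes2}.$$
We replace it by
$$\hat\Gamma=\hat\Gamma^{\rm plug}-\sum_j\omega_j\hat W_j^{\otimes2},\qquad \omega_j=\sum_i\hat a_i^2L_{ji}^2 .$$

## 4. Asymptotic Properties

Let $d_3(\xi,\xi')=\sup_f|\mathbb Ef(\xi)-\mathbb Ef(\xi')|$, where $f$ and its first three Fréchet derivatives are bounded by one. Convergence in $d_3$ to a fixed law implies weak convergence. We write $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity.

### 4.1 Linear Expansion

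The population counterparts of the quantities in Section 3.1 are
$$B=n\Sigma+c,\quad h=B^{-1}g,\quad w(\cdot)=\frac\iota n+\langle\phi(\cdot),h\rangle,\quad \mathfrak b=cRh,$$
$$s^2=n\mathbb Ew(T)^2=\frac{\iota+\vartheta[g]}{n},\qquad \vartheta[g]=\langle g,\Sigma(\Sigma+\epsilon)^{-2}g\rangle .$$

**Proposition 1.** *Let Assumptions 1–2 hold, with $\iota=1$ or $\Sigma g\ne0$. If $\epsilon\to0$ and $n\epsilon\to\infty$, then*
$$\hat\theta-\theta=\sum_iw(T_i)e_i-\mathfrak b+o_P(s).$$
*If also $\|h\|=o(s)$, then $\|\hat w\|/s\to1$ in probability and*
$$d_3\Big(\frac{\hat\theta-\theta+\mathfrak b}{s},\ N\big(0,\,ns^{-2}\mathbb E[w(T)^2e^{\otimes2}]\big)\Big)\to0 .$$

When $e$ is independent of $T$, the Gaussian law is $N(0,\mathbb Ee^{\otimes2})$.

**Remark 2.** We read $\succ$ in TLX as "of larger order", following Sang and Li (2022). Their Theorem 2 assumes $\epsilon\gg n^{-1/2}$, which gives $\|h\|\le\|g\|/c=o(s)$. Also $\|\mathfrak b\|=O(\epsilon^\eta)$. Proposition 1 therefore recovers that theorem, once its normalisation is adjusted for estimating the means.

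Since $\vartheta[g]\le\|g\|^2/\epsilon$, their undersmoothing condition implies $n\epsilon^{2\eta+1}\to0$. Their Theorem 2 also requires $n\epsilon^{\eta+(3\alpha+1)/(2\alpha)}\gtrsim1$, which then forces $\eta>\frac12+\frac1{2\alpha}$. Their Theorem 3 requires $n\epsilon^{2\eta+(3\alpha+1)/(2\alpha)}\gtrsim1$, which is incompatible with undersmoothing for every $\eta$.

### 4.2 Asymptotic Normality and Its Threshold

**Definition 1.** Suppose $\lambda_j=O(j^{-\alpha})$ with $\alpha>1$. An exponent $t\in(\frac1{2\alpha},\frac12)$ is *admissible* if $t\le\eta$, or if $S$ is Hilbert–Schmidt and $t\le2\eta/(1+2\eta)$.

An admissible exponent exists if $\eta>1/(2\alpha)$. For Hilbert–Schmidt $S$, and hence for Euclidean responses, one exists if $\eta>1/(4\alpha-2)$.

Write $(a,s_X)$ for the pair $(w,s)$ belonging to the contrast $g_X$ in the mediator regression. Write $(w_1,s_1)$ and $(w_2,s_2)$ for the pairs belonging to $g_X$ and $D$ in the outcome regression. Put $\varsigma^2=s_X^2+s_2^2$.

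**Theorem 1.** *Let Assumptions 1–2 hold for the regressions involved. Take $\epsilon\asymp n^{t-1}$ and $\tilde\epsilon\asymp n^{\tilde t-1}$, with $t,\tilde t$ admissible for the respective regressions.*

*(a) For $P_X$-almost every $x$, the conclusions of Proposition 1 hold for $\hat\Phi(x)-\Phi(x)$ with $\mathfrak b$ omitted.*

*(b) Suppose $P_X\otimes P_M\ll P_Z$. For $P_X\otimes P_X$-almost every $(x,x^*)$ with $g_X\ne0$,*
$$\Big(\frac{\widehat{\mathrm{NDE}}-\mathrm{NDE}}{s_1},\frac{\widehat{\mathrm{NIE}}-\mathrm{NIE}}{\varsigma}\Big)=\sum_i\Big(\frac{w_1(Z_i)W_i}{s_1},\frac{a(X_i)R_ZU_i+w_2(Z_i)W_i}{\varsigma}\Big)+o_P(1).$$
*Its $d_3$-distance from the centred Gaussian law with the covariance of this sum tends to zero.*

Part (b) covers both regimes of TLX, according to whether $s_X$ or $s_2$ dominates, and everything between them. The next result shows that the thresholds belong to the estimator and not to our proof.

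**Theorem 2.** *Fix $\alpha>1$, $\eta>0$ and $\iota\in\{0,1\}$. In each case below there is a regression satisfying Assumptions 1–2, with $\lambda_j\asymp j^{-\alpha}$ and with bounded nonzero errors independent of $T$, that has the stated property for the targets $g=\phi(x)$.*

*(a) If $\eta\le1/(2\alpha)$, there is a set of points $x$ of probability $1/2$ at which $(\hat\theta-\theta)/\hat s$ does not converge to $N(0,\mathbb Ee^{\otimes2})$. This holds for every tuning $\epsilon_n>0$ and every normalisation $\hat s>0$, even if they depend on $x$ and $T_1,\dots,T_n$.*

*(b) If $\eta<1/(4\alpha-2)$, the response is real. For every deterministic sequence $\epsilon_n>0$, the statistic $(\hat\theta-\theta)/\|\hat w\|$ fails to converge to $N(0,\mathbb Ee^2)$ on a set of points $x$ of probability at least $1/4$.*

With $\iota=1$ and a linear mediator kernel, $\hat\theta$ is $\hat\Phi(x)$. In these examples $\phi$ vanishes at an atom $x^*$. With $\iota=0$ and a constant mediator, $\hat\theta$ is therefore $\widehat{\mathrm{NDE}}$. The mechanism is a dichotomy. With little regularisation one rare observation carries a fixed share of the variance, and with more regularisation the bias dominates.

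### 4.3 Vanishing Pathways

The limit for the NIE in Theorem 1(b) degenerates when both pathways vanish. We now find the exact scale. Fix bounded kernels, the marginals $P_X,P_M$, and the pair $(x,x^*)$. Let
$$\mathcal N(\epsilon)=\operatorname{tr}\{\Sigma_M^2(\Sigma_M+\epsilon)^{-2}\}.$$

**Assumption 3.** For some $t,\tilde t\in(0,\frac12)$, we have $\epsilon\asymp n^{t-1}$, $\tilde\epsilon\asymp n^{\tilde t-1}$ and $0\ne g_X\in\operatorname{ran}\Sigma_X^{1/2-t}$. Moreover, $\Sigma_M\neq0$ and
$$\mathbb E\langle\phi_M(M),(\Sigma_M+\delta)^{-1}\phi_M(M)\rangle^2=O(\mathcal N(\delta)^2)\quad\text{as }\delta\to0 .$$

The range condition holds for almost every pair when $\operatorname{tr}\Sigma_X^{2t}<\infty$ (Section S3). By Minkowski's inequality, the moment condition holds when the principal component scores of $\phi_M(M)$ have uniformly bounded kurtosis and the eigenvalues are of exact polynomial or geometric order.

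Let $\psi=R_Z\phi_M(M)$ be the contribution of the mediator to the outcome. Fix $K\ge1$ and a trace-class operator $\Lambda_0$.

**Definition 2.** The class $\mathcal P$ consists of the models with the given marginals and conditionally centred errors such that:

1. $K^{-1}\le dP_Z/d(P_X\otimes P_M)\le K$.
2. $R_X=\Sigma_M^{1/2}S_X\Sigma_X^t$ and $R_Z=S_Z\Sigma_Z^{\tilde t}$, with $\|S_X\|,\|S_Z\|\le K$.
3. $\|\Sigma_M^{-1/2}D\|\le K\|D\|$ and $\mathbb E\|\psi\|^4\le K\|\mathbb E\psi^{\otimes2}\|^2$.
4. $\mathbb E[W^{\otimes2}\mid Z]\le\Lambda_0$, $\mathbb E[\|W\|^4\mid Z]\le K$, and $\mathbb E[\langle W,v_0\rangle^2\mid Z]\ge K^{-1}$ for some unit vector $v_0$.

Condition 1 is an overlap condition. The first part of Condition 2 says that $f\mapsto\mathbb E[f(M)\mid X=\cdot\,]$ sends square-integrable functions to smooth ones. Condition 3 is invariant under rescaling of $D$ and $\psi$, and any single model satisfying the other conditions satisfies it for some $K$. Thus neither pathway is bounded away from zero.

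For example, take uniform marginals on the circle, periodic Sobolev kernels, density $1+\frac u2\cos x\cos m$, and $V=\sin X+v\cos M+W$ with standard normal $W$. One class $\mathcal P$ contains these models for all $(u,v)\in[0,1]^2$.

Let $B=n\Sigma_Z+\tilde c$ and $C_n=n\mathbb E[a(X)^2U^{\otimes2}]$. Define $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$ and $\sigma^2=\operatorname{tr}\Gamma$, where
$$\Gamma_1=R_ZC_nR_Z^*,\qquad \Gamma_2=n\mathbb E[w_2(Z)^2W^{\otimes2}],\qquad \Gamma_3=n\mathbb E\big[\langle B^{-1}\phi_Z(Z),C_nB^{-1}\phi_Z(Z)\rangle W^{\otimes2}\big].$$

**Theorem 3.** *Let Assumption 3 hold. Uniformly over $\mathcal P$,*
$$\sigma^2\asymp s_X^2\,\mathbb E\|\psi\|^2+\frac{\|D\|^2}{n}+\frac{s_X^2\,\mathcal N(\tilde\epsilon)}{n}.\tag{1}$$

*(a) If $\Sigma_M$ has infinite rank, then*
$$\sup_{\mathcal P}\ d_3\Big(\frac{\widehat{\mathrm{NIE}}-\mathrm{NIE}}{\sigma},\ N(0,\Gamma/\sigma^2)\Big)\to0 .$$

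*(b) Suppose $\Sigma_M$ has finite rank $k$. If $X,M,V$ are independent and $V$ is real and nonconstant with a finite fourth moment, then $\widehat{\mathrm{NIE}}/\sigma$ converges in law to $(\chi_k^2/k)^{1/2}\zeta$, where $\zeta$ is an independent standard normal variable. This limit is not Gaussian.*

The term $\Gamma_3$ comes from the product of the errors of the two regressions. It is the whole covariance when both pathways vanish, and then $\sigma=o(s_X)$. Part (b) is the familiar product-normal limit of fixed-dimensional models.

### 4.4 Confidence Regions and Global Tests

For a trace-class operator $F$, put $\|F\|_\circ^2=\|F\|_{\rm HS}^2+(\operatorname{tr}F)^2$. Let $\hat k_q$ be the $(1-q)$-quantile of the finite sum $\sum_j\lambda_j(\hat\Gamma)\chi^2_{1,j}$, where the chi-square variables are independent and the eigenvalues keep their signs.

**Theorem 4.** *Under the conditions of Theorem 3(a), uniformly over $\mathcal P$,*
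$$\|\hat\Gamma-\Gamma\|_\circ=o_P(\sigma^2),\qquad \|\hat\Gamma^{\rm plug}-\Gamma-\Gamma_3\|_\circ=o_P(\sigma^2).$$
*For every $q\in(0,1)$,*
$$\sup_{\mathcal P}\Big|P\big(\|\widehat{\mathrm{NIE}}-\mathrm{NIE}\|^2\le\hat k_q\big)-(1-q)\Big|\to0 .$$

The test that rejects when $\|\widehat{\mathrm{NIE}}\|^2>\hat k_q$ therefore has asymptotic level exactly $q$, uniformly over the composite null in $\mathcal P$. Its power tends to one when $\|\mathrm{NIE}\|/\sigma\to\infty$. By contrast, $\hat\Gamma^{\rm plug}$ doubles the variance when both pathways vanish. For a real outcome, the corresponding nominal 5% test then has limiting level $P(|\zeta|>1.96\sqrt2)\approx0.56\%$.

## 5. Conclusion

An infinite-dimensional mediator embedding removes the usual singularity of the indirect effect, and one variance correction makes inference uniformly exact. The smoothness needed for normality is lower than previously required, and it depends on whether the response is finite-dimensional.

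Three questions remain open. We do not settle the equality case $\eta=1/(4\alpha-2)$ for Euclidean responses. We prove necessity for $\hat\Phi$ and the NDE, but not separately for the NIE. Finally, our tuning uses a known lower bound on smoothness and is not adaptive.

## Supplementary Material

Throughout, $C$ is a constant that does not depend on $n$. Bold letters such as $\mathbf X$ denote the sample of a variable.

### S1. Gaussian Approximation

Let $\xi_i$ be independent centred elements of a separable Hilbert space. Lindeberg's replacement argument, with a second-order Taylor expansion, gives
$$d_3\Big(\sum\xi_i,\ N\big(0,\textstyle\sum\mathbb E\xi_i^{\otimes2}\big)\Big)\le C\sum\big\{\mathbb E\min(\|\xi_i\|^2,\|\xi_i\|^3)+(\mathbb E\|\xi_i\|^2)^{3/2}\big\}.\tag{2}$$
Suppose $\xi_i=f_n(T_i)e_i$, with $n\mathbb Ef_n(T)^2=O(1)$ and $\sup|f_n|\to0$. Splitting at $\|e_i\|=y$ and using Assumption 1 shows that the right side tends to zero. The same holds when $\xi_i$ is a sum of a fixed number of such terms.

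Gaussian interpolation gives, in the trace norm,
$$d_3\{N(0,F),N(0,F')\}\le\tfrac12\|F-F'\|_1.\tag{3}$$

### S2. Proof of Proposition 1

The following is a centred version of the resolvent argument of Smale and Zhou (2007).

**Lemma 1.** *Under Assumptions 1–2, for every $\epsilon>0$,*
$$\sum\hat w_i=\iota,\qquad \sum\hat w_i\phi_i=g-c\hat h,\qquad \hat\theta-\theta=\sum\hat w_ie_i-cR\hat h.\tag{4}$$
*Moreover, $\hat h-h=A\Delta$ with $\mathbb E\|\Delta\|^2\le4\kappa^2s^2$, and*
$$\mathbb E\sum\{\hat w_i-w(T_i)\}^2\le s^2\Big(\frac{\kappa^2}c+\frac1n\Big),\qquad \|cRA\|\le\min\big\{\|R\|,\ \|S\|(\epsilon+\|\hat\Sigma-\Sigma\|)^\eta\big\}.\tag{5}$$

*Proof.* The identities (4) follow from $n\hat\Sigma A=I-cA$. Put
$$\Delta_1=g-ch-\sum w(T_i)\phi_i,\qquad \Delta_0=\iota-\sum w(T_i).$$
Both are centred sums of independent terms, so $\mathbb E\|\Delta_1\|^2\le\kappa^2s^2$ and $\mathbb E\Delta_0^2\le s^2$. Direct substitution gives
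$$A^{-1}(\hat h-h)=\Delta_1-\Delta_0\bar\phi=:\Delta,\qquad \hat w_i-w(T_i)=\langle\phi_i-\bar\phi,A\Delta\rangle+\Delta_0/n .$$
Since $\|n\hat\Sigma A^2\|\le1/(4c)$, the sum of squares in (5) is at most $\|\Delta\|^2/(4c)+\Delta_0^2/n$.

Finally, $\|cA\|\le1$ and $\|\Sigma cA\|\le\epsilon+\|\hat\Sigma-\Sigma\|$. Apply the moment inequality $\|\Sigma^\eta v\|\le\|\Sigma v\|^\eta\|v\|^{1-\eta}$ to obtain the last bound. ∎

By Lemma 1,
$$\hat\theta-\theta=\sum w(T_i)e_i-\mathfrak b+\sum\{\hat w_i-w(T_i)\}e_i-cRA\Delta .$$
Conditioning on $\mathbf T$ shows that the third term is $o_P(s)$. So is the fourth, because $\|\hat\Sigma-\Sigma\|=O_P(n^{-1/2})$.

As $\vartheta[g]$ increases when $\epsilon$ decreases, $ns^2$ is bounded away from zero. If $\|h\|=o(s)$, then $\sup|w|\le1/n+\kappa\|h\|=o(s)$, and (2) applies. Also $\operatorname{var}\sum w(T_i)^2\le s^2\sup w^2=o(s^4)$, so (5) gives $\|\hat w\|/s\to1$. ∎

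### S3. Proof of Theorem 1

**Lemma 2.** *Let $0<t<1/2$, $\epsilon\asymp n^{t-1}$ and $(\iota,g)\ne(0,0)$.*

*(a) If $g\in\operatorname{ran}\Sigma^{1/2-t}$, then $\|h\|+c\|\Sigma^th\|=o(s)$.*

*(b) If $t$ is admissible, there is a linear subspace $\mathcal G$ on which $\|h\|+\|\mathfrak b\|=o(s)$. Every random element $G$ with $\mathbb EG^{\otimes2}\le\Sigma$ lies in $\mathcal G$ almost surely.*

*Proof.* (a) Write $g=\Sigma^{1/2-t}v$, and split the spectrum at $y/n$ for fixed $y>0$. Since $c\asymp n^t$,
$$\|h\|^2\le\frac ny\|\Sigma^{1/2}h\|^2+\frac{(y/n)^{1-2t}}{c^2}\sum_{0<\lambda_j<y/n}\langle v,\varphi_j\rangle^2\le\frac{s^2}y+o(1/n).$$
As $ns^2$ is bounded below and $y$ is arbitrary, $\|h\|=o(s)$. The moment inequality then gives
$$c\|\Sigma^th\|\le c\|\Sigma^{1/2}h\|^{2t}\|h\|^{1-2t}\le cn^{-t}s^{2t}\|h\|^{1-2t}=o(s).$$

(b) The element $G$ is almost surely orthogonal to $\ker\Sigma$, and
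$$\mathbb E\sum_{\lambda_j>0}\lambda_j^{2t-1}\langle G,\varphi_j\rangle^2\le\operatorname{tr}\Sigma^{2t}<\infty .$$
Thus $G\in\operatorname{ran}\Sigma^{1/2-t}$ almost surely. If $t\le\eta$, take this range as $\mathcal G$ and use (a).

Otherwise $S$ is Hilbert–Schmidt and $u=t/(2-2t)$ satisfies $u\le\eta$ and $u<1/2$. Set $F_g(\delta)=\delta^{1/2-u}R(\Sigma+\delta)^{-1}g$. Applying $\delta\,\partial_\delta$ multiplies each spectral coefficient by a number in $[-1,1]$. Hence
$$\mathbb E\int_0^\infty\big(\|F_G\|^2+\|\delta F_G'\|^2\big)\frac{d\delta}\delta\le2\sum_{\lambda_j>0}\|R\varphi_j\|^2\lambda_j\int_0^\infty\frac{\delta^{-2u}\,d\delta}{(\lambda_j+\delta)^2}=C\|S\Sigma^{\eta-u}\|_{\rm HS}^2 .$$
So $y\mapsto F_G(e^y)$ and its derivative are almost surely square integrable on $\mathbb R$, which implies $F_G(0+)=0$. Take $\mathcal G=\{g\in\operatorname{ran}\Sigma^{1/2-t}:F_g(0+)=0\}$. On this subspace, $\mathfrak b=\epsilon^{1/2+u}F_g(\epsilon)=o(n^{-1/2})$. ∎

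Part (a) of the theorem follows by taking $G=\phi_X(X)$.

For part (b), let $\mathcal G_X,\mathcal G_Z$ be the subspaces for the two regressions. For almost every pair, $g_X\in\mathcal G_X$. By absolute continuity and Fubini's theorem, for almost every pair there is an $m$ with $\phi_Z(x,m),\phi_Z(x^*,m)\in\mathcal G_Z$. Taking the difference gives $g_X\in\mathcal G_Z$. The element $\mathbb E[\phi_Z(Z)\mid X]=\phi_X(X)+R_X\phi_X(X)$ has second moment at most $\Sigma_Z$. Hence $g_X+D\in\mathcal G_Z$, and so $D\in\mathcal G_Z$, for almost every pair.

Now write
$$\widehat{\mathrm{NIE}}-\mathrm{NIE}=R_Z(\hat D-D)+(\hat R_Z-R_Z)D+(\hat R_Z-R_Z)(\hat D-D).$$
Proposition 1 and Lemma 2 expand the first two terms and the NDE, and they give $\|\hat D-D\|=O_P(s_X)$. If $D=0$, the second term vanishes.

For a $\mathbf Z$-measurable $u$, the weights of $\hat R_Zu$ have norm at most $\|u\|/\sqrt{\tilde c}$. Thus (4) and (5) give $\|(\hat R_Z-R_Z)u\|=o_P(1)\|u\|$, and the third term is $o_P(s_X)$. This proves the expansion, and (2) gives the Gaussian approximation. ∎

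### S4. Proof of Theorem 2

**The design.** Use the linear kernel on the unit ball of $\ell^2$, with standard basis $(\varphi_j)$. Choose finite blocks of integers $I_1<I_2<\cdots$, a probability vector $(\pi_j)_{j\in I_m}$ on each block, and amplitudes $r_j>0$. Set $\pi_j=r_j=0$ outside the blocks. The predictor $T$ is a mixture of three parts:

- $T=0$ with probability $1/4$.
- $T=\pm\varphi_j$, with a fair sign, with probability $a_0j^{-\alpha}$, where $a_0\sum j^{-\alpha}=1/4$.
- With probability $1/2$, $T$ is the *diffuse* point $\sum_m\zeta_mr_{j_m}\varphi_{j_m}$. The signs $\zeta_m$ are fair, the indices $j_m\in I_m$ have laws $\pi$, and all are independent.

Put $\nu_m=1+\sum_{l<m}\max_{i\in I_l}r_i^2i^\alpha$. We will arrange that
$$\sum_m\max_{I_m}r_j\le1,\qquad \pi_jr_j^2j^\alpha\to0,\tag{6}$$
and that, along a specified subsequence of $m$,
$$\sum_{l<m}(\max I_l)^\alpha=o\{(\min I_m)^\alpha\},\qquad (\max I_m)^{2\alpha}\sum_{l>m}\max_{I_l}(\pi_j+j^{-\alpha})\to0.\tag{7}$$
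Then $\mathbb ET=0$, and $\Sigma$ is diagonal with entries $\lambda_j=a_0j^{-\alpha}+\pi_jr_j^2/2\sim a_0j^{-\alpha}$.

Fix a diffuse point $g=x=\sum\zeta_lr_{j_l}\varphi_{j_l}$. For $m$ in the subsequence, put $j=j_m$ and $n=\lceil j^\alpha\rceil$. Let $E_m$ be the event that all of the following hold:

- Exactly one observation equals $\pm\varphi_j$, and at least $n/8$ observations equal $0$.
- For each $l<m$, at least $a_0nj_l^{-\alpha}/2$ observations equal $\pm\varphi_{j_l}$.
- No observation has a nonzero coordinate $j_l$ with $l>m$.
- The diffuse observations satisfy $\sum T_{ij}^2\le\delta_m^2$, where $\delta_m=(n\pi_jr_j^2)^{1/4}\to0$.

The first requirement has limiting probability $p_0=a_0e^{-a_0}$. The others have probability tending to one, by (6), (7) and the inequalities of Chebyshev and Markov. Hence $P(E_m)\to p_0$.

**Lemma 3.** *For large $m$, on $E_m$ and for every $c>0$, either $\|\hat w\|_\infty>\|\hat w\|/8$ or*
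$$\|\hat w\|+\frac{r_j}{1+c}\le C\sqrt{\nu_m/n}.\tag{8}$$

*Proof.* By (4), $\hat w$ satisfies the Lagrange conditions for minimising $c\|v\|^2+\|g-\sum v_iT_i\|^2$ subject to $\sum v_i=\iota$. Hence $\|\hat w\|\le\|v\|$ whenever $\sum v_i=\iota$ and $\sum v_iT_i=g$. Also, $\hat w$ is linear in $(\iota,g)$. We split $g$ into its parts with $l<m$, $l=m$ and $l>m$, and assign $\iota$ to the first.

For the first part, spread the amplitude $r_{j_l}$ equally, with appropriate signs, over the observations $\pm\varphi_{j_l}$. Adjust the total weight using the observations at $0$. This bounds the norm of its weights by $C\sqrt{\nu_m/n}$.

For the contrast $\varphi_j$, the same construction gives the bound $\sqrt2$. The inequality $\langle\varphi_j,n\hat\Sigma A^2\varphi_j\rangle\le c^{-2}\sum_iT_{ij}^2$ gives the bound $\sqrt2/c$. The third part is orthogonal to all observations and has zero weights. Thus
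$$\|\hat w\|\le\frac{3r_j}{1+c}+C\sqrt{\nu_m/n}.$$

The weights of the observation $\pm\varphi_j$ and of an observation at $0$ differ by $\pm\hat h_j$, so $|\hat h_j|\le2\|\hat w\|_\infty$. Coordinate $j$ of $g=c\hat h+\sum\hat w_iT_i$ now gives
$$\frac{r_j}{1+c}\le2\|\hat w\|_\infty+\delta_m\|\hat w\| .$$
If $\|\hat w\|_\infty\le\|\hat w\|/8$, the last two displays imply (8). ∎

**The noise.** Let $\xi$ be independent of $T$, equal to $\pm p^{-1/2}$ with probability $p/2$ each, and zero otherwise. In (a), take $Y=(\xi,\Sigma^\eta T)\in\mathbb R\oplus\ell^2$. In (b), take $Y=\langle f,T\rangle+\xi$, with $f$ defined below, and $\hat s=\|\hat w\|$. Suppose the Gaussian convergence holds at $x$, and put $c_0=p_0/12$.

In (a), the first coordinate of the statistic is $\sum\hat w_i\xi_i/\hat s$. On $\{\|\hat w\|<c_0\hat s\}$, it lies in $[-2c_0,2c_0]$ with conditional probability at least $3/4$. Hence $\limsup P(\|\hat w\|<c_0\hat s)\le3c_0=p_0/4$. This bound is trivial in (b).

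If $\|\hat w\|\ge c_0\hat s$ and $\|\hat w\|_\infty>\|\hat w\|/8$, consider the observation with the largest weight. One of the two nonzero values of its noise makes the noisy coordinate of the statistic at least $c_0/(8\sqrt p)$ in absolute value. The Gaussian tail bound shows that this event has limiting probability at most $(4/p)\exp\{-c_0^2/(128p)\}$. Fix $p$ so that this is at most $p_0/4$. By Lemma 3,
$$\liminf_m P\big\{E_m\text{ and (8) hold, and }\hat s\le\|\hat w\|/c_0\big\}\ge p_0/2.\tag{9}$$

**Part (a).** Given the earlier blocks, choose an interval $I_m$ with $H_m=\sum_{j\in I_m}1/j\ge m^2\nu_m$. Set
$$\pi_j=\frac1{jH_m},\qquad r_j^2=m\nu_mj^{1-\alpha}.$$
Starting each interval far enough out gives (6) and (7) along all $m$.

On the event in (9), we have $\|\hat w\|=o(r_j)$. By (4), coordinate $j$ of $\hat\theta-\theta$ is $\lambda_j^\eta(\sum\hat w_iT_{ij}-\zeta_mr_j)$, and its absolute value is at least $\lambda_j^\eta(r_j-2\|\hat w\|)$. Since $2\alpha\eta\le1$,
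$$\lambda_j^{2\eta}r_j^2\gtrsim m\nu_mj^{-\alpha}\ge m\nu_m/n .$$
Thus $\|\hat\theta-\theta\|/\hat s\gtrsim\sqrt m$ with probability bounded away from zero, which contradicts tightness. Convergence therefore fails at every diffuse point.

**Part (b).** The condition on $\eta$ allows us to choose $\beta$ with $1-\frac1{2\alpha}<\beta<\frac1{1+2\eta}$. For even $m$, take rapidly increasing integers $k_m$. Let $I_m=[k_m,2k_m)$, and let $I_{m-1}$ consist of $\lceil\log k_m\rceil$ consecutive integers starting at $\lceil k_m^\beta\rceil$. Take $\pi$ uniform on each block, and set
$$r_j^2=\frac{j^{1-\alpha}}{\log k_m}\ \text{ on }I_m,\qquad r_j^2=j^{-\alpha}\ \text{ and }\ f_j=\frac{\lambda_j^\eta}{\log k_m}\ \text{ on }I_{m-1}.$$
All other $f_j$ are zero. Sufficiently rapid growth gives (6), gives (7) along even $m$, and ensures $\nu_m\le\log k_m$ and $\sum f_j^2\lambda_j^{-2\eta}<\infty$.

Suppose convergence holds at $x$. As $c$ is deterministic, (9) implies $c\ge n^{1/(2\alpha)-o(1)}$ and $r_j^2/c^2\le C\nu_m/n$. Together with (7), this gives
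$$s^2=\frac\iota n+\sum_l\frac{n\lambda_{j_l}r_{j_l}^2}{(n\lambda_{j_l}+c)^2}\le\frac{C\nu_m}n+\frac{Cr_j^2}{c^2}+Cn\sum_{l>m}j_l^{-\alpha}\le n^{-1+o(1)} .$$
Lemma 1 gives $\hat\theta-\theta=-\mathfrak b+O_P(s)$ and $\|\hat w\|=O_P(s)$. Tightness therefore forces $|\mathfrak b|\le n^{-1/2+o(1)}$.

On the other hand,
$$\mathfrak b=\sum_l\zeta_l\gamma_l,\qquad \gamma_l=\frac{r_{j_l}f_{j_l}\,\epsilon}{\lambda_{j_l}+\epsilon}.$$
We have $\lambda_{j_{m-1}}\asymp n^{-\beta}=o(\epsilon)$, so $\gamma_{m-1}\ge n^{-\beta(1/2+\eta)-o(1)}$. Since $\beta(1/2+\eta)<1/2$, convergence at $x$ implies $|\mathfrak b|<\gamma_{m-1}$ for all large even $m$.

Now let $x$ be a random diffuse point, and condition on its indices. The sample sizes $n$ and the coefficients $\gamma_l$ are then fixed. By symmetry of $\zeta_{m-1}$, the event $|\mathfrak b|\ge\gamma_{m-1}$ has probability at least $1/2$ for each even $m$. By Fatou's lemma, it occurs infinitely often with probability at least $1/2$. Convergence thus fails on at least half of the diffuse mass. ∎

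### S5. Proof of Theorem 3

It suffices to consider an arbitrary sequence of models in $\mathcal P$. In this section and the next, $A,B,\phi$ refer to the outcome regression. Write $s=s_X$, $\mathcal N=\mathcal N(\tilde\epsilon)$ and $|u|=\|B^{-1/2}u\|$. Let $\Lambda(Z)=\mathbb E[W^{\otimes2}\mid Z]$.

**Step 1: orders of magnitude.** Put $\Sigma_0=\Sigma_X\oplus\Sigma_M$. Since $\operatorname{var}f=\min_y\mathbb E(f-y)^2$, Condition 1 gives
$$K^{-1}\Sigma_0\le\Sigma_Z\le K\Sigma_0,\qquad K^{-1}\Sigma_M\le\mathbb E[U^{\otimes2}\mid X]\le K\Sigma_M .$$
Thus $C_n$ is within a factor $K$ of $s^2\Sigma_M$, and $B^{-1}$ is within a factor $K$ of $(n\Sigma_0+\tilde c)^{-1}$. Assumption 3 and Conditions 1 and 3 then give
$$\operatorname{tr}(B^{-1}\Sigma_M)\le\frac{C\mathcal N}n,\qquad \mathbb E[|U|^4\mid X]\le\frac{C\mathcal N^2}{n^2},\qquad \mathbb E[\|R_ZU\|^4\mid X]\le C(\mathbb E\|\psi\|^2)^2.\tag{10}$$

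By Condition 3, $\operatorname{tr}\Gamma_1\asymp\|\Gamma_1\|\asymp s^2\mathbb E\|\psi\|^2$.

By Condition 4, the trace and the norm of $\Gamma_2$ are of order $n\|\Sigma_Z^{1/2}B^{-1}D\|^2$. This is at most $|D|^2\le C\|D\|^2/n$, by Condition 3. It is at least a constant times $\|D\|^2/n$, because
$$\frac{\|D\|^2}{n\kappa^2+\tilde c}\le|D|^2\le\|\Sigma_M^{-1/2}D\|\,\|\Sigma_M^{1/2}B^{-1}D\|\le C\|D\|\,\|\Sigma_Z^{1/2}B^{-1}D\| .$$

The trace and the norm of $\Gamma_3$ are of order $ns^2\operatorname{tr}(\Sigma_MB^{-1}\Sigma_ZB^{-1})$. This is at most $Cs^2\mathcal N/n$ by (10). It is at least
$$K^{-1}ns^2\|\Sigma_M^{1/2}B^{-1}\Sigma_M^{1/2}\|_{\rm HS}^2\ge K^{-3}s^2\mathcal N/n .$$
This proves (1), and also $\|\Gamma\|\asymp\sigma^2$ and $|D|=O(\sigma)$.

**Step 2: the mediator regression.** Define
$$u_i=a(X_i)U_i,\qquad \hat u_i=\hat a_i\hat U_i,\qquad \tilde D=D+\sum u_i .$$
Let $A_X,\hat h_X$ be the quantities of Section 3.1 for the mediator regression. Lemma 2(a), and Lemma 1 applied with $R=\Sigma_X^t$, give
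$$\sup|a|=o(s),\quad \sum\{\hat a_i-a(X_i)\}^2=o_P(s^2),\quad c\|\Sigma_X^t\hat h_X\|=o_P(s),\quad \|c\Sigma_X^tA_X\|=o_P(1).$$
These quantities depend only on $\mathbf X$, whose law is fixed. By (4),
$$\hat D-\tilde D=\sum\{\hat a_i-a(X_i)\}U_i-cR_X\hat h_X,$$
$$\hat U_i-U_i=-\sum_kH_{ik}U_k+cR_XA_X\{\phi_X(X_i)-\bar\phi_X\},\qquad \sum_kH_{ik}^2\le\frac1n+\frac{\kappa^2}c.\tag{11}$$
Use Condition 2, the inequality $(\Sigma_M^{1/2}v)^{\otimes2}\le\|v\|^2\Sigma_M$, and the identity $\hat u_i-u_i=\hat a_i(\hat U_i-U_i)+\{\hat a_i-a(X_i)\}U_i$. They give
$$\mathbb E\Big[(\hat D-\tilde D)^{\otimes2}+\sum(\hat u_i-u_i)^{\otimes2}\,\Big|\,\mathbf X\Big]\le o_P(s^2)\,\Sigma_M .$$
By (1), (10) and the conditional Markov inequality,
$$\|R_Z(\hat D-\tilde D)\|^2+|\hat D-\tilde D|^2+\sum\big\{\|R_Z(\hat u_i-u_i)\|^2+|\hat u_i-u_i|^2\big\}=o_P(\sigma^2).\tag{12}$$

Put $y_0=B^{-1/2}D$, $y_i=B^{-1/2}u_i$ and $\Theta=B^{-1/2}C_nB^{-1/2}$. The $y_i$ with $i\ge1$ are independent and centred, and $n\mathbb Ey_1^{\otimes2}=\Theta$. Step 1 and $\sup|a|=o(s)$ give
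$$\operatorname{tr}\Theta=O(\sigma^2),\qquad \|\Theta\|=O(\sigma^2/\mathcal N),\qquad n\mathbb E\|y_1\|^4+n\mathbb E\|R_Zu_1\|^4=o(\sigma^4).\tag{13}$$
In particular, $|\hat D|^2+\sum|\hat u_i|^2=O_P(\sigma^2)$.

**Step 3: the outcome regression.** We use the intrinsic Bernstein inequality (Tropp 2015, Theorem 7.7.1). Let $\Xi_i$ be independent centred Hermitian matrices with $\|\Xi_i\|\le\ell$ and $\sum\mathbb E\Xi_i^2\le\mathsf V$. For $\delta\ge\|\mathsf V\|^{1/2}+\ell/3$,
$$P\Big(\big\|\sum\Xi_i\big\|\ge\delta\Big)\le8\,\frac{\operatorname{tr}\mathsf V}{\|\mathsf V\|}\exp\Big\{-\frac{\delta^2/2}{\|\mathsf V\|+\ell\delta/3}\Big\}.$$
It extends to compact operators by compression to the leading eigenspaces of $\mathsf V$.

For a deterministic function $f$ with $|f|\le1$, apply it to the centred versions of $f(Z_j)(B^{-1/2}\phi_j)^{\otimes2}$. We may take $\ell=2\kappa^2/\tilde c$ and $\mathsf V=(\kappa^2/\tilde c)\,n\Sigma_ZB^{-1}$, for which $\operatorname{tr}\mathsf V/\|\mathsf V\|=O(n)$. Since $\tilde c\asymp n^{\tilde t}$,
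$$\Big\|\sum_jf(Z_j)(B^{-1/2}\phi_j)^{\otimes2}-F\Big\|=o_P(1),\qquad F=n\mathbb E[f(Z)(B^{-1/2}\phi(Z))^{\otimes2}],\quad \|F\|\le1.\tag{14}$$
Also $n\mathbb E|\bar\phi|^2\le\kappa^2/\tilde c\to0$. Taking $f=1$ therefore gives $\|B^{1/2}AB^{1/2}-I\|=o_P(1)$.

Define maps into $\mathbb R^n$ by
$$(\mathcal Wu)_j=\langle\phi_j-\bar\phi,Au\rangle,\qquad (\mathcal W_0u)_j=\langle\phi_j,B^{-1}u\rangle .$$
Then $b=\mathcal W\hat D$ and $L_{ji}=(\mathcal W\hat U_i)_j$. We have $\|\mathcal W_0u\|_\infty\le\kappa|u|/\sqrt{\tilde c}$ and
$$\tilde c^2\|\Sigma_Z^{\tilde t}B^{-1/2}\|^2\le n\tilde\epsilon^{1+2\tilde t}\asymp n^{-\tilde t(1-2\tilde t)}\to0 .$$
It follows that, simultaneously for all $u$,
$$\|\mathcal Wu\|\le O_P(1)|u|,\qquad \|\mathcal Wu-\mathcal W_0u\|+\|\mathcal Wu\|_\infty+\|\tilde cR_ZAu\|\le o_P(1)|u|.\tag{15}$$
The simultaneity allows us to insert $\hat D$, which is computed from the same sample. By (4), (12) and (15),
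$$\widehat{\mathrm{NIE}}-\mathrm{NIE}=\sum_iR_Zu_i+\sum_jb_jW_j+o_P(\sigma),\qquad \|b\|=O_P(\sigma),\quad \|b\|_\infty=o_P(\sigma).\tag{16}$$
With $y=y_0+\sum_{i\ge1}y_i$, (12), (14) and (15) also give
$$\sum_jb_j^2f(Z_j)=\langle y,Fy\rangle+o_P(\sigma^2).\tag{17}$$

**Step 4: concentration.** Suppose $\Sigma_M$ has infinite rank, so that $\mathcal N\to\infty$. The random parts of $\langle y,Fy\rangle$ are
$$2\sum_{i\ge1}\langle Fy_0,y_i\rangle,\qquad \sum_{\substack{i,k\ge1\\ i\ne k}}\langle y_i,Fy_k\rangle,\qquad \sum_{i\ge1}\langle y_i,Fy_i\rangle .$$
Their variances are at most $4\|\Theta\||D|^2$, $2\|\Theta\|\operatorname{tr}\Theta$ and $n\mathbb E\|y_1\|^4$, respectively. All three are $o(\sigma^4)$ by (13). Hence
$$\sum_jb_j^2f(Z_j)=\langle y_0,Fy_0\rangle+\operatorname{tr}(F\Theta)+o_P(\sigma^2).$$

Apply this to the entries of $\Pi\Lambda(\cdot)\Pi$, where $\Pi$ is a finite-rank orthogonal projection. By Condition 4,
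$$\|\Lambda-\Pi\Lambda\Pi\|_1\le2\big[\operatorname{tr}\Lambda_0\,\operatorname{tr}\{(I-\Pi)\Lambda_0\}\big]^{1/2},$$
which can be made uniformly small. Therefore
$$\Big\|\sum_jb_j^2\Lambda(Z_j)-\Gamma_2-\Gamma_3\Big\|_1=o_P(\sigma^2).\tag{18}$$

**Step 5: the limit laws.** Condition on $\mathbf Z$, which fixes $b$ and $\sum R_Zu_i$. By (2), (3), (16) and (18), we may replace $\sum b_jW_j/\sigma$ by an independent $N\{0,(\Gamma_2+\Gamma_3)/\sigma^2\}$ element. The conditional $d_3$-error is bounded and tends to zero in probability. By (2) and (13), we may then replace $\sum R_Zu_i/\sigma$ by an independent $N(0,\Gamma_1/\sigma^2)$ element. This proves (a).

For (b), we have $R_X=R_Z=0$ and $\Sigma_Z=\Sigma_0$, and we may assume $\operatorname{var}V=1$. Steps 1–3 did not use infinite rank. Here $\sigma^2=s^2\mathcal N/n$ and $\mathcal N\to k$. By (2), $\tilde D/s$ converges in law to $N(0,\Sigma_M)$. Thus (17), with $f=1$, gives
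$$\frac{\|b\|^2}{\sigma^2}=\frac1{\mathcal N}\big\|\Sigma_M^{1/2}(\Sigma_M+\tilde\epsilon)^{-1}\tilde D/s\big\|^2+o_P(1)\ \Rightarrow\ \chi_k^2/k .$$
The conditional form of (2) applied to (16) yields the stated limit. Its fourth moment is $3(k+2)/k$ and its variance is one, so it is not Gaussian. ∎

### S6. Proof of Theorem 4

The norm $\|\cdot\|_\circ$ comes from an inner product and is at most $\sqrt2$ times the trace norm. Operator remainders below are measured in this norm. Define the $n\times n$ matrix
$$\mathsf J=\sum_i(\mathcal W\hat u_i)(\mathcal W\hat u_i)^\top,$$
whose diagonal entries are the $\omega_j$. By (13),
$$\Big\|\sum_{i\ge1}y_i^{\otimes2}\Big\|\le\|\Theta\|+O_P\{(n\mathbb E\|y_1\|^4)^{1/2}\}=o_P(\sigma^2).$$
Together with (12) and (15), this gives
$$\operatorname{tr}\mathsf J=O_P(\sigma^2),\qquad \|\mathsf J\|=o_P(\sigma^2).\tag{19}$$
Also, (12)–(15) give
$$\sum_j\omega_jf(Z_j)=\sum_{i\ge1}\langle y_i,Fy_i\rangle+o_P(\sigma^2)=\operatorname{tr}(F\Theta)+o_P(\sigma^2).$$
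As in Step 4, it follows that $\sum\omega_j\Lambda(Z_j)=\Gamma_3+o_P(\sigma^2)$.

**Residual terms.** The analogue of (11) for the outcome regression, combined with (5), shows that $\max_j\mathbb E[\|\hat W_j-W_j\|^2\mid\mathbf Z]=o_P(1)$. Let $p_j\ge0$ be $\mathbf Z$-measurable, with $\sum p_j=O_P(\sigma^2)$ and $\max p_j=o_P(\sigma^2)$. The Cauchy–Schwarz inequality and the conditional fourth moments give
$$\sum p_j\hat W_j^{\otimes2}=\sum p_jW_j^{\otimes2}+o_P(\sigma^2)=\sum p_j\Lambda(Z_j)+o_P(\sigma^2).$$
By (16) and (19), we may take $p_j=b_j^2$ or $p_j=\omega_j$. Hence
$$\sum b_j^2\hat W_j^{\otimes2}=\Gamma_2+\Gamma_3+o_P(\sigma^2),\qquad \sum\omega_j\hat W_j^{\otimes2}=\Gamma_3+o_P(\sigma^2).\tag{20}$$

**The mediator term.** Put $z_i=\sum_j(\mathcal W\hat u_i)_jW_j$. By (4), (12) and (15),
$$\sum_i\|\hat R_Z\hat u_i-R_Zu_i-z_i\|^2=o_P(\sigma^2).$$
Since $\sum\|R_Zu_i+z_i\|^2=O_P(\sigma^2)$, it suffices to expand $\sum(R_Zu_i+z_i)^{\otimes2}$. It has three parts.

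- By (13), $\sum(R_Zu_i)^{\otimes2}=\Gamma_1+o_P(\sigma^2)$.
- The cross term $\sum R_Zu_i\otimes z_i$ is linear in the $W_j$. Given $\mathbf Z$, its second moment is at most $C\|\mathsf J\|\sum\|R_Zu_i\|^2=o_P(\sigma^4)$. The same holds for its adjoint.
- We have $\sum z_i^{\otimes2}=\sum_{j,k}\mathsf J_{jk}W_j\otimes W_k$. The off-diagonal part has conditional second moment at most $C\|\mathsf J\|\operatorname{tr}\mathsf J=o_P(\sigma^4)$. The diagonal part is $\Gamma_3+o_P(\sigma^2)$.

Thus $\sum(\hat R_Z\hat u_i)^{\otimes2}=\Gamma_1+\Gamma_3+o_P(\sigma^2)$. Combining this with (20) proves both covariance statements.

**Coverage.** Let $\Psi_n$ be the distribution function of $\|G\|^2/\sigma^2$, where $G\sim N(0,\Gamma)$. This variable has mean one. It contains an independent summand $\|\Gamma\|\chi_1^2/\sigma^2$, whose coefficient is bounded away from zero by Step 1. The functions $\Psi_n$ are therefore tight and uniformly equicontinuous.

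Apply Theorem 3(a) to smooth functions of the squared norm. It follows that the distribution function of $\|\widehat{\mathrm{NIE}}-\mathrm{NIE}\|^2/\sigma^2$ differs from $\Psi_n$ by $o(1)$, uniformly.

Finally, represent $\sum\lambda_j(\hat\Gamma)\chi_{1,j}^2$ and $\|G\|^2$ as quadratic forms in one standard Gaussian sequence, independent of the data. Their conditional mean squared difference is at most $2\|\hat\Gamma-\Gamma\|_\circ^2=o_P(\sigma^4)$. Equicontinuity gives $\Psi_n(\hat k_q/\sigma^2)\to1-q$ in probability. Hence, for each small $\delta>0$, $\hat k_q/\sigma^2$ lies between the $(1-q-\delta)$- and $(1-q+\delta)$-quantiles of $\Psi_n$ with probability tending to one. Letting $\delta\to0$ proves the coverage statement. ∎

## References

Arya, S., Bhattacharjee, S. and Sriperumbudur, B. (2026). Kernel single-index bandits: estimation, inference, and learning. arXiv:2603.18938.

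Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Cardot, H., Mas, A. and Sarda, P. (2007). CLT in functional linear regression models. *Probability Theory and Related Fields* 138, 325–361.

Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. *Econometric Theory* 30, 176–200.

Goodman, L. A. (1960). On the exact variance of products. *Journal of the American Statistical Association* 55, 708–713.

He, Y., Song, P. X.-K. and Xu, G. (2023). Adaptive bootstrap tests for composite null hypotheses in the mediation pathway analysis. arXiv:2310.11630.

Kline, P., Saggio, R. and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica* 88, 1859–1898.

Lahiry, S., Mukherjee, R. and Sur, P. (2026). Inference in high-dimensional linear mediation models. arXiv:2611.25864.

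Miles, C. H. and Chambaz, A. (2021). Optimal tests of the composite null hypothesis arising in mediation analysis. arXiv:2107.07575.

Sang, P. and Li, B. (2022). Nonlinear function-on-function regression by RKHS. arXiv:2207.08211.

Singh, R. and Vijaykumar, S. (2023). Kernel ridge regression inference. arXiv:2302.06578.

Singh, R., Xu, L. and Gretton, A. (2021). Sequential kernel embedding for mediated and time-varying dose response curves. arXiv:2111.03950.

Smale, S. and Zhou, D.-X. (2007). Learning theory estimates via integral operators and their approximations. *Constructive Approximation* 26, 153–172.

Sobel, M. E. (1982). Asymptotic confidence intervals for indirect effects in structural equation models. *Sociological Methodology* 13, 290–312.

Tan, W., Li, B. and Xue, L. (2026). A unified framework for nonlinear mediation analysis of random objects. arXiv:2603.29058.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8, 1–230.

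Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.
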